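\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Pair Counting Approach to the Evolutionarily Stable States of the Social Learning Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cao and Liu on the graphical evolutionary game of social learning. Like the original, it concerns the mean field dynamics, taken to first order in the selection strength, on a regular network of degree at least two. The theorem determines the evolutionarily stable states (ESSs) and shows that an evenly split population converges to the decision of the centralized detector, provided that the detector is not tied. Counting pairs of disagreeing neighbors yields the dynamics directly in factored form, and the monotonicity of one factor then gives both parts of the theorem. No higher binomial moment, interior equilibrium or Jacobian matrix is computed.
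\end{abstract}

\section{Introduction}

Social learning asks how agents, each holding a little evidence about an unknown state, can reach a good decision by observing one another. In one family of models, the agents act once and in sequence \cite{acemoglu}. In another, they remain in a network and revise their opinions repeatedly \cite{jadbabaie,wang}. The model considered in this letter belongs to the second family.

In \cite{cao}, Cao and Liu proposed a graphical evolutionary game in which only binary decisions are exchanged. Under mean field approximations, they found its evolutionarily stable states (ESSs) and showed that an evenly split population reaches the decision of the centralized detector. Their argument expands the update probability as a cubic polynomial and averages it with three binomial moments. It then solves for three equilibria, tests each with a Jacobian matrix, and treats convergence in three parameter regimes. We are not aware of another proof in the literature.

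Two familiar ideas make this computation avoidable. The first is to condition on a pair of individuals with different strategies and average over the remaining ones. In \cite{hauert}, this was done for two competitors and their interaction partners in order to study the effects of sampling. The second is to read the stability of a two-strategy replicator equation from the sign of the payoff difference. This is textbook material \cite{weibull}, and it was developed for multi-player games in \cite{pena}. We claim neither idea as new, and no result of these works is assumed below.

In this letter, we combine the two ideas into a simpler proof of the whole of \cite[Theorem~1]{cao}, for the same mean field model. Selection acts only through pairs of disagreeing neighbors of the updating agent, and the two members of such a pair cancel in her incentive to conform. This gives the drift of the population as $x(1-x)$ times a nondecreasing function of the share $x$ of decision $0$. The signs of that function at $0$ and $1$ determine the ESSs, and its sign at $1/2$ is the centralized test.

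\section{Problem Formulation}

We recall the model of \cite{cao}. There are $N$ agents on a $k$-regular network, $k\geq2$, and an unknown state $\theta\in\{0,1\}$ with uniform prior. The private signals are independent given $\theta$. For $i=1,\dots,I$, a fraction $q_i>0$ of the agents is of type $i$, meaning that their signals assign probability $p_i\in(0,1)$ to $\theta=0$.

\subsection{The Centralized Detector}

Write
\begin{align}
\lambda_i\triangleq\log\frac{1-p_i}{p_i},\qquad \lambda\triangleq\sum_{i=1}^Iq_i\lambda_i.
\end{align}
Given all the signals, the odds of $\theta=1$ against $\theta=0$ are $e^{N\lambda}$. Hence the centralized detector decides $1$ if $\lambda>0$ and $0$ if $\lambda<0$.

\subsection{The Graphical Evolutionary Game}

Every agent holds a decision in $\{0,1\}$. Let $x_i$ be the share of decision $0$ within type $i$, so that $x=\sum_iq_ix_i$ is its share in the network. In each time slot, a uniformly chosen agent updates her decision. If her type is $i$, and $k_0$ and $k_1=k-k_0$ of her neighbors hold $0$ and $1$, she assigns to the two decisions the fitnesses\footnote{These are equations (6) and (7) of \cite{cao}, on which the theorem there is based. The upper left entry of the utility table in \cite{cao} omits a minus sign that is present in (6).}
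\begin{align}\label{fitness}
\pi_0=1-\alpha+\alpha[uk_0-k\log(1-p_i)],\qquad
\pi_1=1-\alpha+\alpha[uk_1-k\log p_i].
\end{align}
Here $u\geq0$ rewards agreement and $\alpha>0$ is the selection strength. Under the death-birth rule, her new decision is $0$ with probability
\begin{align}
P_i=\frac{k_0\pi_0}{k_0\pi_0+k_1\pi_1}.
\end{align}

The \emph{mean field model} of \cite{cao} is defined by three conventions.
\begin{itemize}
\item The $k$ neighbors hold decision $0$ independently, each with probability $x$.
\item $P_i$ is replaced by its first order expansion in $\alpha$. We denote the expectation of this expansion by $F_i(x)$.
\item Time is continuous, and $\dot x_i$ is the expected change of $x_i$ in one slot.
\end{itemize}
The chosen agent has type $i$ with probability $q_i$ and then has weight $1/(Nq_i)$ in $x_i$. She holds $0$ with probability $x_i$ before the update and $F_i(x)$ after it. The model is therefore
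\begin{align}\label{model}
N\dot x_i=F_i(x)-x_i,\qquad i=1,\dots,I,
\end{align}
with initial states in $[0,1]^I$. As in \cite{cao}, an ESS is a locally asymptotically stable equilibrium in $[0,1]^I$, and it is named by its value of $x$. The set of these values is $\mathcal X^*$.

\section{Pair Counting and Equilibrium Analysis}

In this section, we first compute $F_i$ and then prove the theorem. By \eqref{fitness}, $\pi_0-\pi_1=\alpha\Delta_i$, where $\Delta_i\triangleq u(k_0-k_1)-k\lambda_i$. Since $\pi_0=\pi_1=1$ at $\alpha=0$,
\begin{align}\label{expand}
P_i-\frac{k_0}{k}=\frac{k_0k_1(\pi_0-\pi_1)}{k(k_0\pi_0+k_1\pi_1)}=\frac{\alpha}{k^2}\,k_0k_1\Delta_i+O(\alpha^2).
\end{align}
The product $k_0k_1$ counts the ordered pairs of neighbors whose decisions are $(0,1)$. Each of the $k(k-1)$ ordered pairs is of this kind with probability $x(1-x)$. When it is, its two members cancel in $k_0-k_1$, while each of the other $k-2$ neighbors, by independence, still contributes $2x-1$ on average. Summing over the pairs gives
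\begin{align}\label{pairs}
\mathbb E[k_0k_1\Delta_i]=k(k-1)\,x(1-x)\,[u(k-2)(2x-1)-k\lambda_i].
\end{align}
With $c\triangleq u-2k^{-1}u\geq0$, it follows that
\begin{align}\label{F}
F_i(x)=x+\alpha(k-1)\,x(1-x)\,[c(2x-1)-\lambda_i].
\end{align}
Averaging \eqref{model} with the weights $q_i$, and putting $\gamma\triangleq\alpha(k-1)/N>0$, we obtain
\begin{align}\label{scalar}
\dot x=\gamma\,x(1-x)\,g(x),\qquad g(x)\triangleq c(2x-1)-\lambda.
\end{align}
The function $g$ is nondecreasing. Also, $x(t)$ stays in $[0,1]$, because $0$ and $1$ are rest points of \eqref{scalar}.

\begin{thm}\label{main}
Consider the mean field model \eqref{model} with $k\geq2$, $u\geq0$ and $\alpha>0$.

(i) We have $0\in\mathcal X^*$ iff $\lambda>-c$, and $1\in\mathcal X^*$ iff $\lambda<c$. There is no other ESS. In particular,
\begin{align}\nonumber
\mathcal X^*=\begin{cases}
\{0\},&\text{if }\lambda>c,\\
\{1\},&\text{if }\lambda<-c,\\
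\{0,1\},&\text{if }-c<\lambda<c.
\end{cases}
\end{align}

(ii) If $x(0)=1/2$, then $x(t)$ converges to the ESS $x^*=0$ when $\lambda>0$, and to the ESS $x^*=1$ when $\lambda<0$.
\end{thm}

\begin{proof}
For any $a\in[0,1)$, the monotonicity of $g$ gives the following alternative.
\begin{itemize}
\item[(A)] \emph{If $g(a)<0$, then the solution with $x(0)=a$ satisfies $x(t)\leq ae^{-rt}$, where $r=\gamma(1-a)|g(a)|>0$.} Indeed, on $[0,a]$ we have $1-x\geq1-a$ and $g(x)\leq g(a)<0$, so $\dot x\leq-rx$. Thus the solution stays in $[0,a]$ and $e^{rt}x(t)$ is nonincreasing.
\item[(B)] \emph{If $g(a)\geq0$, then $a\notin\mathcal X^*$.} Indeed, $\dot x\geq0$ on $[a,1]$, so after an upward perturbation, however small, $x(t)$ does not converge back to $a$.
\end{itemize}
Exchanging the names of the decisions, i.e., replacing $(x_i,\lambda_i)$ by $(1-x_i,-\lambda_i)$, preserves the form of \eqref{model} and \eqref{F}. We refer to this as symmetry.

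(i) By (B), an ESS $a<1$ needs $g(a)<0$. By symmetry, an ESS $a>0$ needs $g(a)>0$. So no ESS lies in $(0,1)$, and $0\in\mathcal X^*$ requires $g(0)<0$.

Conversely, let $g(0)<0$. Then (A) applies to all small $a$, so from any state near $(0,\dots,0)$ we have $x(t)\leq x(0)$ and $x(t)\to0$. Each type follows, since \eqref{model} gives
\begin{align}\nonumber
x_i(t)=e^{-t/N}x_i(0)+\frac1N\int_0^te^{-(t-s)/N}F_i(x(s))\,ds.
\end{align}
This is an average of $x_i(0)$ and the past values of $F_i(x)$, with exponentially fading weights. As $F_i$ is continuous and $F_i(0)=0$, it stays small and tends to $0$. Hence $0\in\mathcal X^*$ iff $g(0)=-c-\lambda<0$. By symmetry, $1\in\mathcal X^*$ iff $g(1)=c-\lambda>0$.

(ii) We have $g(1/2)=-\lambda$. If $\lambda>0$, then (A) with $a=1/2$ gives $x(t)\to0$, and $0$ is an ESS by (i). The case $\lambda<0$ follows by symmetry.
\end{proof}

\begin{rem}
Equation \eqref{model}, with $F_i$ from \eqref{F}, and equation \eqref{scalar} are exactly equations (14) and (15) of \cite{cao}: the expression in braces in (15) equals $-(k-1)g(x)$, and the same holds for (14) with $\lambda_i$ in place of $\lambda$. Stability is tested in \cite{cao} on the pairs $(x_i,x)$. The proof covers that formulation too, since (B) involves only $x$ and the converse controls every $x_i$. Thus Theorem~\ref{main} contains \cite[Theorem~1]{cao}.
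\end{rem}

\begin{rem}
No separate treatment is needed for $c=0$ (that is, $k=2$ or $u=0$), where the formula in \cite{cao} for the third equilibrium is undefined, or for $\lambda=\pm c$, where linearization at an endpoint is inconclusive. Moreover, (A) supplies a rate in part (ii):
\begin{align}\label{rate}
|x(t)-x^*|\leq\frac12\exp\left(-\frac{\alpha(k-1)|\lambda|}{2N}\,t\right).
\end{align}
\end{rem}

\section{Numerical Example}

To illustrate the formulas, take the values $N=1000$, $k=20$, $\alpha=0.05$ and $u=0.5$ used in \cite{cao}, so that $c=0.45$. For two equally large types with $p_1=0.2$ and $p_2=0.7$, we have $\lambda=\frac12\log\frac{12}{7}\approx0.27$. Both $0$ and $1$ are then ESSs. From $x(0)=1/2$, the share of decision $0$ tends to zero, in agreement with the centralized decision $1$. By \eqref{rate}, this share is below $1/N$ at $t=5\times10^4$. The bound concerns only the mean field model, although it is of the same order as the $5\times10^4$ to $10^5$ slots reported for the simulations in \cite{cao}.

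\section{Conclusion}

In this letter, the mean field theorem of Cao and Liu is derived from the update rule in two steps. A count of disagreeing pairs produces the nondecreasing function $g$, and the signs of $g(0)$, $g(1)$ and $g(1/2)$ then give the ESSs and the limit of an evenly split population. As in the original theorem, no claim is made about the random process on a fixed finite network.

\end{document}
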